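\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\e}{\varepsilon}

\title{\Large\bf A short proof of the second order necessary condition\\ for quantum stochastic optimal control with a convex control region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P.~Wang and S.~Wang established an integral-type second order necessary condition for the optimal control of quantum stochastic systems driven by fermion Brownian motion. In their theorem the control region is convex, the controls are in $L^4$, and the data are Lipschitz with bounded second derivatives. We give a short proof under the same hypotheses. The increment of the cost is expressed exactly through the Taylor remainders of the Hamiltonian and of the terminal cost, so the state has to be expanded only to first order. The second order variational equation and all estimates attached to it are not needed.
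\end{abstract}

\section{Introduction}

Let $\Psi(z)$, $z\in L^2(\mathbb R^+)$, be the fermion fields on the anti-symmetric Fock space over $L^2(\mathbb R^+)$. They generate a von Neumann algebra $\mathscr C$, and those with $z$ supported in $[0,t]$ generate a subalgebra $\mathscr C_t$. The process $W(t)=\Psi(\chi_{[0,t]})$ is fermion Brownian motion \cite{BSW}. With $m$ the vacuum state, we write $E=L^2(\mathscr C)$ and $E_t=L^2(\mathscr C_t)$ for the completions in the norm $m(a^*a)^{1/2}$.

Fix $0\le t_0<T$, an initial state $x_0\in E_{t_0}$, and a nonempty closed convex subset $U$ of a separable Hilbert space $\mathcal H$. Let $\mathcal U^\beta[t_0,T]$ consist of the $U$-valued elements of $L^\beta(t_0,T;\mathcal H)$. We study the system
\begin{equation}\label{state}
dx=D(t,x,u)\,dt+F(t,x,u)\,dW+dW\,G(t,x,u),\qquad x(t_0)=x_0,
\end{equation}
in $E$, with the real-valued cost
\[
\mathcal J(u)=\int_{t_0}^T L(t,x(t),u(t))\,dt+g(x(T)).
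\]
\textbf{Problem (QOP).} Minimize $\mathcal J$ over $\mathcal U^4[t_0,T]$.

\medskip
Second order conditions give information in the directions in which the first variation of the cost vanishes. For classical diffusions with a convex control region, Bonnans and Silva \cite{BoSi} obtained an integral-type condition, and Zhang and Zhang \cite{ZZ} obtained pointwise ones. L\"u, Zhang and Zhang \cite{LZZ} treated stochastic evolution equations by means of the relaxed transposition solutions of \cite{LZ}. For the system \eqref{state}, Wang and Wang developed the maximum principle and the adjoint equations in \cite{WW1,WW2}, and then proved the second order condition \cite[Theorem 3.2]{WW}.

Their proof, the only one known to us, follows the scheme of \cite[Theorem 3.1]{LZZ}. It introduces two variational processes $x_1,x_2$ and establishes, along a sequence $\e\to0$, the expansion
\[
x^\e=\bar x+\e x_1+\tfrac12\e^2x_2+o(\e^2)
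\]
of the perturbed state. This takes five Gronwall estimates and most of the proof. The cost is then expanded term by term, and the fermion It\^o formula is applied twice. The second application serves to remove $x_2$, which does not occur in the result.

We apply duality before expanding anything. Pairing the adjoint state with the exact difference $x^\e-\bar x$ turns the increment of the cost into two Taylor remainders. These are already quadratic in the perturbation, so it suffices to know that $(x^\e-\bar x)/\e\to x_1$. That convergence follows from the same contraction that solves \eqref{state}. From quantum stochastic calculus the proof needs only the isometry, the martingale property and the parity rule of the It\^o--Clifford integral. It uses no result of \cite{WW,WW1,WW2}, and no continuity of second derivatives.

The underlying device is classical. Exact increment formulas in terms of the Hamiltonian go back to Rozonoer \cite{R} and are also used in stochastic control; see, for example, \cite{MM}. They correspond to expanding the Lagrangian instead of the objective \cite{BoSh}, with the adjoint state as the multiplier of the state equation \cite{BaSi}. Our contribution is the resulting proof of the theorem of \cite{WW}.

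Section~\ref{prelim} contains the hypotheses, two elementary lemmas and the adjoint equations. Section~\ref{main} states and proves the theorem; an evident misprint in its original statement is corrected, as explained in Remark~\ref{compare}. The appendix, which the proof does not use, shows directly that the adjoint processes in the statement exist.

\section{Preliminaries}\label{prelim}

Since the cost is real, we regard all Hilbert spaces as real. Thus $\ip{\cdot}{\cdot}$ always denotes the \emph{real part} of the inner product, and derivatives are taken over $\mathbb R$. A process $a$ is adapted if $a(t)\in E_t$, and the subscript $\mathbb A$ indicates a space of adapted processes. Put
\[
\mathcal X=C_{\mathbb A}([t_0,T];E),\qquad \mathcal Z=L^2_{\mathbb A}(t_0,T;E)\times L^2_{\mathbb A}(t_0,T;E),
\]
with the supremum norm on $\mathcal X$. The letter $K$ denotes constants independent of $t$ and $\e$.

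In the following assumptions all bounds are uniform in $t$, and $u_*$ is a fixed point of $U$.
\begin{description}
\item[(H1)] $D,F,G:[t_0,T]\times E\times U\to E$ are measurable in $t$, Lipschitz in $(x,u)$ and bounded at $(0,u_*)$. They are adapted, that is, at time $t$ they map $E_t\times U$ into $E_t$.
\item[(H2)] $L:[t_0,T]\times E\times U\to\mathbb R$ is measurable in $t$, Lipschitz in $(x,u)$ and bounded at $(0,u_*)$. The function $g:E_T\to\mathbb R$ is Lipschitz.
\item[(H3)] $D,F,G$ are twice Fr\'echet differentiable in $(x,u)$, with bounded second derivatives.
\item[(H4)] $L$ and $g$ are twice Fr\'echet differentiable in $(x,u)$ and in $x$, respectively, with bounded second derivatives.
\end{description}
These are the hypotheses of \cite{WW}, without the continuity and growth conditions on derivatives that are also imposed there.

We use the following basic properties of the It\^o--Clifford integral \cite[Section 3]{BSW}. For $b\in L^2_{\mathbb A}(t_0,T;E)$, the process $M(t)=\int_{t_0}^tb\,dW$ belongs to $\mathcal X$, depends linearly on $b$, and satisfies
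\begin{equation}\label{ito}
\|M(t)\|^2=\int_{t_0}^t\|b\|^2ds,\qquad M(T)-M(t)\perp E_t .
\end{equation}
Moreover $\int dW\,b=\int(\Upsilon b)\,dW$. Here the parity operator $\Upsilon$ is the unitary on $E$ induced by $\Psi(z)\mapsto-\Psi(z)$; it preserves each $E_t$. Set
\[
\sigma=F+\Upsilon G,\qquad f=(D,\sigma),\qquad
\II(a,b)(t)=\int_{t_0}^ta\,ds+\int_{t_0}^tb\,dW .
\]
Then \eqref{state} reads $x=x_0+\II f(\cdot,x,u)$. By \eqref{ito} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Ibound}
\|(\II z)(t)\|^2\le(1+T)\int_{t_0}^t\|z\|^2ds,\qquad z\in\mathcal Z .
\end{equation}

The first lemma is the usual existence theorem (compare \cite{BSW2}), together with the error bound of the contraction principle.

\begin{lem}\label{contraction}
Let $k:[t_0,T]\times E\to E\times E$ be adapted, measurable in $t$ and $\kappa$-Lipschitz in $x$, with $\kappa>0$ and $k(\cdot,0)\in\mathcal Z$. Let $\zeta\in E_{t_0}$. Then the map $\Gamma x=\zeta+\II k(\cdot,x)$ has a unique fixed point $x\in\mathcal X$, and
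\begin{equation}\label{defect}
\|\tilde x-x\|_{\mathcal X}\le K\|\tilde x-\Gamma\tilde x\|_{\mathcal X}\qquad\text{for all }\tilde x\in\mathcal X,
\end{equation}
where $K$ depends only on $\kappa$ and $T$.
\end{lem}

\begin{proof}
Give $\mathcal X$ the equivalent (Bielecki) norm $|x|=\sup_te^{-\gamma t}\|x(t)\|$ with $\gamma=2(1+T)\kappa^2$. By \eqref{Ibound},
\[
|\Gamma x'-\Gamma x''|^2\le\frac{(1+T)\kappa^2}{2\gamma}|x'-x''|^2=\frac14|x'-x''|^2 .
\]
Hence $\Gamma$ has a unique fixed point $x$, and $|\tilde x-x|\le|\tilde x-\Gamma\tilde x|+\frac12|\tilde x-x|$.
\end{proof}

In particular, \eqref{state} has a unique solution for each $u\in\mathcal U^2[t_0,T]$. The second lemma is integration by parts.

\begin{lem}\label{parts}
Let $\xi=\II(a,b)$ and $\eta=\eta_0+\II(a',b')$, where $(a,b),(a',b')\in\mathcal Z$ and $\eta_0\in E_{t_0}$. Then
\[
\ip{\eta(T)}{\xi(T)}=\int_{t_0}^T\big\{\ip{\eta}{a}+\ip{b'}{b}+\ip{a'}{\xi}\big\}dt .
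\]
\end{lem}

\begin{proof}
Write $\xi=A+M$ with $A=\II(a,0)$ and $M=\II(0,b)$. Since $a(t)\perp\int_t^Tb'\,dW$, Fubini's theorem gives
\[
\ip{\eta(T)}{A(T)}=\int_{t_0}^T\Big\langle\eta(t)+\int_t^Ta'\,ds,\,a(t)\Big\rangle dt
=\int_{t_0}^T\big\{\ip{\eta}{a}+\ip{a'}{A}\big\}dt .
\]
Since $\eta_0\perp M(T)$ and $a'(t)\perp M(T)-M(t)$, the polarized isometry gives
\[
\ip{\eta(T)}{M(T)}=\int_{t_0}^T\big\{\ip{a'}{M}+\ip{b'}{b}\big\}dt .
\]
Add the two identities.
\end{proof}

Fix an optimal control $\bar u$ with state $\bar x$. Derivatives written without arguments, such as $f_x$, $\sigma_u$ or $g_{xx}$, are evaluated at $(t,\bar x(t),\bar u(t))$ or at $\bar x(T)$. Let $\xi\in\mathcal X$ and $v=u-\bar u$ with $u\in\mathcal U^4[t_0,T]$. Being a limit of difference quotients, $f_x\xi+f_uv$ is measurable and adapted, and by (H1) its norm is at most $K(\|\xi\|+\|v\|)$. So Lemma~\ref{contraction} applies to the linear forward equations below.

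The first order adjoint equation, for $(y,Y)\in\mathcal X\times L^2_{\mathbb A}(t_0,T;E)$, is
\begin{equation}\label{adj1}
dy=-\{D_x^*y+\sigma_x^*Y-L_x\}\,dt+Y\,dW,\qquad y(T)=-g_x .
\end{equation}
Gradients and adjoints with respect to $x$ at time $t$ are taken in $E_t$. (They are only ever paired with elements of $E_t$, so taking them in $E$ changes none of the pairings.) Given a solution $(y,Y)$, define the Hamiltonian
\[
\HH(t,x,u)=\ip{y(t)}{D(t,x,u)}+\ip{Y(t)}{\sigma(t,x,u)}-L(t,x,u).
\]
The drift in \eqref{adj1} is then $-\HH_x\in L^2_{\mathbb A}(t_0,T;E)$.

The second order adjoint equation is formally
\begin{equation}\label{adj2}
\begin{aligned}
dP&=-\{D_x^*P+PD_x+\sigma_x^*Q\Upsilon+Q\Upsilon\sigma_x+\sigma_x^*P\sigma_x+\HH_{xx}\}\,dt+Q\,dW,\\
P(T)&=-g_{xx}.
\end{aligned}
\end{equation}
It is interpreted through test equations. Let $t\in[t_0,T]$ and $\mathfrak H_t=E_t\times L^2_{\mathbb A}(t,T;E)\times L^2_{\mathbb A}(t,T;E)$. To the data $h=(\zeta,\mu,\nu)\in\mathfrak H_t$ we associate the solution $\phi$ of
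\begin{equation}\label{test}
d\phi=(D_x\phi+\mu)\,ds+(\sigma_x\phi+\nu)\,dW\quad\text{on }[t,T],\qquad\phi(t)=\zeta .
\end{equation}
We also introduce the symmetric bilinear form
\[
\mathfrak b_t(\phi_2,\phi_1)=-\ip{g_{xx}\phi_2(T)}{\phi_1(T)}+\int_t^T\ip{\HH_{xx}\phi_2}{\phi_1}\,ds .
\]

\begin{defn}[\cite{WW2,WW}]\label{relaxed}
Let $P:[t_0,T]\to\mathcal L(E)$ be bounded, with $P(\cdot)e$ measurable for each $e\in E$. Let $Q^{(t)},\widehat Q^{(t)}:\mathfrak H_t\to L^2_{\mathbb A}(t,T;E)$ be bounded linear maps with $Q^{(t)}(0,0,\cdot)^*=\widehat Q^{(t)}(0,0,\cdot)$. The triple $(P,Q^{(\cdot)},\widehat Q^{(\cdot)})$ is a \emph{relaxed transposition solution} of \eqref{adj2} if, for every $t$ and all data $h_i=(\zeta_i,\mu_i,\nu_i)\in\mathfrak H_t$ with associated solutions $\phi_i$,
\begin{equation}\label{transp}
\begin{aligned}
\mathfrak b_t(\phi_2,\phi_1)={}&\ip{P(t)\zeta_2}{\zeta_1}+\int_t^T\big\{\ip{P\mu_2}{\phi_1}+\ip{P\phi_2}{\mu_1}\big\}ds\\
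&+\int_t^T\big\{\ip{P\sigma_x\phi_2}{\nu_1}+\ip{P\nu_2}{\sigma_x\phi_1+\nu_1}\big\}ds\\
&+\int_t^T\big\{\ip{Q^{(t)}h_2}{\nu_1}+\ip{\nu_2}{\widehat Q^{(t)}h_1}\big\}ds .
\end{aligned}
\end{equation}
\end{defn}

In \cite{WW2,WW} the process $P$ is also required to be continuous and adapted, which we do not need. On taking real parts, every solution in their sense is a solution in the sense above.

\section{Main result}\label{main}

Fix $u\in\mathcal U^4[t_0,T]$ and put $v=u-\bar u$. The first variation $x_1\in\mathcal X$ is the solution of
\begin{equation}\label{var}
dx_1=(D_xx_1+D_uv)\,dt+(\sigma_xx_1+\sigma_uv)\,dW,\qquad x_1(t_0)=0,
\end{equation}
that is, $x_1=\II(f_xx_1+f_uv)$. For $0<\e\le1$ the control $u^\e=\bar u+\e v$ belongs to $\mathcal U^4[t_0,T]$, because $U$ is convex. Let $x^\e$ be its state, and put $\xi^\e=(x^\e-\bar x)/\e$.

\begin{lem}\label{first}
Under \textnormal{(H1)} and \textnormal{(H3)}, $\xi^\e\to x_1$ in $\mathcal X$ as $\e\downarrow0$.
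\end{lem}

\begin{proof}
Let
\[
r^\e=\e^{-1}\big\{f(\cdot,\bar x+\e x_1,\bar u+\e v)-f(\cdot,\bar x,\bar u)\big\}-f_xx_1-f_uv .
\]
Then $r^\e\to0$ pointwise by differentiability, and $\|r^\e\|\le K(\|x_1\|+\|v\|)$ by (H1). So $r^\e\to0$ in $\mathcal Z$ by dominated convergence. The process $\tilde x=\bar x+\e x_1$ satisfies
\[
\tilde x-x_0-\II f(\cdot,\tilde x,u^\e)=-\e\,\II r^\e .
\]
Now \eqref{defect} with $k(t,x)=f(t,x,u^\e(t))$, followed by \eqref{Ibound}, gives $\|x_1-\xi^\e\|_{\mathcal X}\le K\|r^\e\|_{\mathcal Z}\to0$.
\end{proof}

\begin{thm}[{\cite[Theorem 3.2]{WW}}]\label{thm}
Assume \textnormal{(H1)--(H4)}, and let $\bar u\in\mathcal U^4[t_0,T]$ be optimal for Problem \textnormal{(QOP)}. Let $(y,Y)$ solve \eqref{adj1}, and let $(P,Q^{(\cdot)},\widehat Q^{(\cdot)})$ be a relaxed transposition solution of \eqref{adj2}. Suppose that $u\in\mathcal U^4[t_0,T]$ and that $v=u-\bar u$ satisfies
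\begin{equation}\label{critical}
\int_{t_0}^T\ip{\HH_u}{v}\,dt=0 .
\end{equation}
Then, with $x_1$ given by \eqref{var} and $h=(0,D_uv,\sigma_uv)$,
\begin{equation}\label{result}
\begin{aligned}
\int_{t_0}^T\Big\{&\ip{(\HH_{uu}+\sigma_u^*P\sigma_u)v}{v}
+2\ip{(\HH_{xu}+D_u^*P+\sigma_u^*P\sigma_x)x_1}{v}\\
&+\ip{Q^{(t_0)}h}{\sigma_uv}+\ip{\sigma_uv}{\widehat Q^{(t_0)}h}\Big\}dt\le0 .
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
\textbf{Step 1. The exact increment of the cost.}
For $\Phi=f,L,\HH$ write $\Delta\Phi=\Phi(\cdot,x^\e,u^\e)-\Phi(\cdot,\bar x,\bar u)$. Lemma~\ref{parts}, applied to $y$ and $\e\xi^\e=\II(\Delta f)$, gives
\[
-\e\ip{g_x}{\xi^\e(T)}=\int_{t_0}^T\big\{\ip{(y,Y)}{\Delta f}-\e\ip{\HH_x}{\xi^\e}\big\}dt .
\]
By the definition of $\HH$ we have $\ip{(y,Y)}{\Delta f}=\Delta\HH+\Delta L$. Solving for $\int\Delta L\,dt$ and using \eqref{critical}, we obtain
\begin{equation}\label{increment}
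\begin{aligned}
\mathcal J(u^\e)-\mathcal J(\bar u)={}&\big\{g(x^\e(T))-g(\bar x(T))-\e\ip{g_x}{\xi^\e(T)}\big\}\\
&-\int_{t_0}^T\big\{\Delta\HH-\e\ip{\HH_x}{\xi^\e}-\e\ip{\HH_u}{v}\big\}dt .
\end{aligned}
\end{equation}

\textbf{Step 2. Passage to the limit.}
Both braces in \eqref{increment} are Taylor remainders. Let $\psi$ be a twice differentiable real function on a convex set, with $\|\psi''\|\le N$. If $w$ and $w+\e d_\e$ lie in this set and $d_\e\to d$, then
\begin{equation}\label{taylor}
\frac{\psi(w+\e d_\e)-\psi(w)-\e\psi'(w)d_\e}{\e^2}
=\int_0^1\frac{\psi'(w+\theta\e d_\e)-\psi'(w)}{\e}\,d_\e\,d\theta
\longrightarrow\frac12\psi''(w)(d,d).
\end{equation}
Indeed, the integrand has modulus at most $\theta N\|d_\e\|^2$, and it tends to $\theta\psi''(w)(d,d)$ by the definition of $\psi''(w)$.

By Lemma~\ref{first}, we may apply \eqref{taylor} to $g$ with $d_\e=\xi^\e(T)$, and for a.e.\ $t$ to $\HH(t,\cdot,\cdot)$ with $d_\e=(\xi^\e(t),v(t))$. In the second case (H3) and (H4) bound the modulus of the quotient in \eqref{taylor}, for small $\e$, by
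\[
K\big(1+\|y(t)\|+\|Y(t)\|\big)\big(1+\|v(t)\|^2\big).
\]
This is integrable, since $y,Y\in L^2$ and $v\in L^4$. The left side of \eqref{increment} is nonnegative by optimality. Multiply \eqref{increment} by $-2/\e^2$ and let $\e\downarrow0$. Dominated convergence yields
\begin{equation}\label{hessian}
\mathfrak b_{t_0}(x_1,x_1)+\int_{t_0}^T\big\{2\ip{\HH_{xu}x_1}{v}+\ip{\HH_{uu}v}{v}\big\}dt\le0 .
\end{equation}

\textbf{Step 3. Substitution of the second order adjoint.}
Taking $\mu_i=\nu_i=0$ in \eqref{transp} gives $\ip{P(t)\zeta_2}{\zeta_1}=\mathfrak b_t(\phi_2,\phi_1)$. Hence the form $\ip{P(t)\,\cdot}{\cdot}$ is symmetric on $E_t$. Since $x_1$ solves \eqref{test} with $t=t_0$ and data $h$, the identity \eqref{transp} with $h_1=h_2=h$ becomes
\[
\begin{aligned}
\mathfrak b_{t_0}(x_1,x_1)=\int_{t_0}^T\Big\{&2\ip{Px_1}{D_uv}+2\ip{P\sigma_xx_1}{\sigma_uv}+\ip{P\sigma_uv}{\sigma_uv}\\
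&+\ip{Q^{(t_0)}h}{\sigma_uv}+\ip{\sigma_uv}{\widehat Q^{(t_0)}h}\Big\}dt .
\end{aligned}
\]
Inserting this in \eqref{hessian} gives \eqref{result}.
\end{proof}

\begin{rem}\label{compare}
We record how Theorem~\ref{thm} matches the statement in \cite{WW}.

(i) The real part in front of the inequality in \cite{WW} is contained in our notation $\ip{\cdot}{\cdot}$.

(ii) The statement in \cite{WW} prints $F_x+\Upsilon G_x$ also in the places where \eqref{result} has $\sigma_u=F_u+\Upsilon G_u$. This is a misprint: the former operator does not act on controls, and the last display of the proof in \cite{WW} agrees with \eqref{result}.

(iii) In \cite{WW} the problem is posed over $\mathcal U^\beta[t_0,T]$. The infimum is the same for all $\beta\ge2$, so nothing is lost by taking $\beta=4$. Indeed, $\mathcal J$ is Lipschitz in the $L^2$ norm by (H1), (H2) and \eqref{defect}, and bounded controls are dense in $\mathcal U^2[t_0,T]$.
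\end{rem}

\appendix
\section{Existence of the adjoint processes}

The solvability of the adjoint equations is studied in \cite{WW1,WW2} and is quoted from there in \cite{WW}. The proof above applies to any solutions. For completeness we construct them, so that the statement too is independent of those papers. Solving a backward equation by the Riesz theorem is the idea of the transposition method \cite{LZ}. Defining $P$ by a bilinear form follows Du and Meng \cite{DM} and Fuhrman, Hu and Tessitore \cite{FHT}.

We need the martingale representation theorem \cite[Section 4]{BSW}: every element of $E_T$ has the form $\eta_0+\int_{t_0}^Tb\,dW$ with $\eta_0\in E_{t_0}$ and $b\in L^2_{\mathbb A}(t_0,T;E)$.

\begin{prop}
Under \textnormal{(H1)--(H4)}, equation \eqref{adj1} has a solution, and equation \eqref{adj2} has a solution in the sense of Definition~\ref{relaxed}.
\end{prop}

\begin{proof}
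For $w\in\mathcal Z$ let $Sw$ be the solution of $\phi=\II(f_x\phi+w)$. By \eqref{defect} with $\tilde x=0$, the linear map $S:\mathcal Z\to\mathcal X$ is bounded.

\textbf{Step 1. The pair $(y,Y)$.}
By the Riesz theorem there is $\lambda\in\mathcal Z$ with
\[
\int_{t_0}^T\ip{\lambda}{w}\,dt=-\ip{g_x}{(Sw)(T)}-\int_{t_0}^T\ip{L_x}{Sw}\,dt,\qquad w\in\mathcal Z .
\]
Put $a=L_x-f_x^*\lambda$. Write $-g_x-\int_{t_0}^Ta\,dt=\eta_0+\int_{t_0}^TY\,dW$ and set $y=\eta_0+\II(a,Y)$, so that $y(T)=-g_x$. Given $z\in\mathcal Z$, take $w=z-f_x\II z$, for which $Sw=\II z$. Then
\[
\int_{t_0}^T\ip{\lambda}{z}\,dt=\ip{y(T)}{(\II z)(T)}-\int_{t_0}^T\ip{a}{\II z}\,dt=\int_{t_0}^T\ip{(y,Y)}{z}\,dt,
\]
where the last equality is Lemma~\ref{parts}. Hence $\lambda=(y,Y)$, and \eqref{adj1} holds.

\textbf{Step 2. The process $P$.}
Let $\mathcal Y$ be the space of adapted processes in $L^4([t_0,T],dt+\delta_T;E)$. The form $\mathfrak b=\mathfrak b_{t_0}$ is bounded on $\mathcal Y$, since $\|\HH_{xx}\|\le K(1+\|y\|+\|Y\|)\in L^2$. The operator $Rp=p+S(f_xp)$ is bounded on $\mathcal Y$, and $\phi=Rp$ solves $\phi=p+\II(f_x\phi)$. With $\Pi_s$ the orthogonal projection onto $E_s$, define
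\[
\Theta_s\zeta=R(\chi_{[s,T]}\Pi_s\zeta),\qquad
\ip{P(s)\zeta}{\zeta'}=\mathfrak b(\Theta_s\zeta,\Theta_s\zeta'),\qquad \zeta,\zeta'\in E .
\]
Thus $\Theta_s\zeta$ vanishes before time $s$ and solves \eqref{test} on $[s,T]$ with data $(\Pi_s\zeta,0,0)$. The operators $\Theta_s$ and $P(s)$ are uniformly bounded, their values at each $\zeta$ are measurable in $s$, and $P(s)$ is symmetric.

Let $\phi$ solve \eqref{test} on $[t,T]$ with data $(\zeta,\mu,0)$. For $t\le r\le T$ put
\[
\psi_r=\Theta_t\zeta+\int_t^r\Theta_s\mu(s)\,ds=R\big(\chi_{[t,T]}\zeta+\II(\chi_{[t,r]}\mu,0)\big)\in\mathcal Y .
\]
This is the solution with data $(\zeta,\chi_{[t,r]}\mu,0)$, extended by zero. By uniqueness it equals $\phi$ on $[t,r]$ and $\Theta_r\phi(r)$ on $[r,T]$. The map $r\mapsto\psi_r$ is an indefinite Bochner integral, and its derivative $\Theta_r\mu(r)$ vanishes before time $r$. So for a.e.\ $r$,
\[
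\frac{d}{dr}\mathfrak b(\psi_r,\psi_r)=2\,\mathfrak b(\psi_r,\Theta_r\mu(r))=2\ip{P(r)\phi(r)}{\mu(r)} .
\]
Integrating over $[t,T]$ and polarizing, we obtain \eqref{transp} in the case $\nu_1=\nu_2=0$.

\textbf{Step 3. The operators $Q^{(t)}$ and $\widehat Q^{(t)}$.}
Let $\rho(h_2,h_1)$ be the left side of \eqref{transp} minus all the terms containing $P$. This is a bounded symmetric form on $\mathfrak H_t$. Write $\pi(\zeta,\mu,\nu)=(0,0,\nu)$. Step 2 says that $\rho(h_2-\pi h_2,h_1-\pi h_1)=0$, that is,
\[
\rho(h_2,h_1)=\rho\big(h_2-\tfrac12\pi h_2,\pi h_1\big)+\rho\big(\pi h_2,h_1-\tfrac12\pi h_1\big).
\]
Use the Riesz theorem to define $Q^{(t)}=\widehat Q^{(t)}$ by
\[
\int_t^T\ip{Q^{(t)}h}{\nu'}\,ds=\rho\big(h-\tfrac12\pi h,(0,0,\nu')\big),\qquad \nu'\in L^2_{\mathbb A}(t,T;E).
\]
Then $Q^{(t)}(0,0,\cdot)$ is self-adjoint and \eqref{transp} holds.
\end{proof}

\end{document}
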